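# Upward Inheritance of Local Diversity in Condorcet Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain of preferences is $(k,s)$-abundant if it has at least $s$ orders on every set of $k$ alternatives. Abundance on large sets is known to force some abundance on small sets. We ask how much is inherited in the opposite direction.

For maximal copious peak-pit Condorcet domains the answer is decided by sets of four alternatives. If such a domain is $(4,8)$-abundant, then its abundance at least doubles with each further alternative. It is therefore at least as diverse as Black's single-peaked domain on sets of every size. It has exactly $2^{k-1}$ orders on a set of $k$ alternatives if and only if that set contains no copy of Fishburn's nine-order domain. With seven in place of eight the growth can be quadratic. We deduce the copious case of a conjecture on midpoint bipartite domains.

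For arbitrary Condorcet domains and fixed $3\le s\le 2^{k-1}$, we show that the abundance inherited by sets of $m$ alternatives has order either $\log\log m$ or $\log m$, and we locate the transition.

## 1 Introduction

Majority voting is transitive when the voters' preferences are suitably restricted, and the restrictions which achieve this are called Condorcet domains. The classical example is the single-peaked domain of Black (1948), which has $2^{k-1}$ orders on any $k$ alternatives. Other Condorcet domains are larger (Abello and Johnson, 1984; Fishburn, 1997), but a large domain may still leave little room for disagreement about some of the alternatives.

Karpov, Markström, Riis and Zhou (2024) introduced *abundance* to measure this. They proved that for fixed $k$, and sufficiently many alternatives, every Condorcet domain has a $k$-set with at most $2^{k-1}$ orders. They also tabulated how abundance passes from larger sets to smaller ones, and found that the level $2^{k-1}$ is in general not passed down when $k\ge4$. Abundance has accordingly been checked one value of $k$ at a time. For example, Karpov et al. (2026) verify $(4,8)$- and $(5,16)$-abundance for their record-size domains.

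In this paper we reverse the direction. If a domain is diverse on all small sets, how diverse must it be on large sets?

Our main result concerns maximal peak-pit domains which are copious, meaning that they have four orders on every triple. This class contains the maximal single-peaked domains, Fishburn's domains, the set-alternating domains and the record-size domains just mentioned. We prove that within this class $(4,8)$-abundance implies $(k,2^{k-1})$-abundance for every $k$. In fact the abundance at least doubles from each $k$ to the next, and every restriction of the domain is again maximal. Complementing this, a copious peak-pit domain on $n$ alternatives can exceed $2^{n-1}$ orders only if some four alternatives carry Fishburn's never conditions.

The value $2^{n-1}$ has previously been obtained for particular families. Raynaud (1981) treated domains with a single type of never condition, and Slinko (2019) treated Arrow's single-peaked domains. Karpov et al. (2023) proved the lower bound for set-alternating domains and conjectured it for all midpoint bipartite maximal peak-pit domains. Our criterion covers the copious peak-pit members of all these families. In particular it proves the conjecture for copious domains.

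We also answer the question, up to constant factors, for Condorcet domains with no further assumptions. There it amounts to finding the smallest abundant Condorcet domain, which Karpov et al. (2024) considered for a few small parameters. The corresponding problem for unrestricted domains is known as partial shattering. Füredi (1996) and Johnson and Wickes (2023) asked whether only the growth rates $1$, $\log\log m$ and $\log m$ occur. Girão, Michel and Tamitegama (2024) found a fourth rate, $\sqrt{\log m}$. We show that for Condorcet domains there are only the original three.

Section 2 fixes notation. Section 3 develops the local structure of peak-pit domains and proves the upper bound. Section 4 treats the maximality of restrictions, and Section 5 proves the main theorem. Section 6 deals with arbitrary Condorcet domains. Section 7 concludes with the case that remains open.

## 2 Background and Notation

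Let $X$ be a set of $n$ alternatives. A *domain* $D$ is a non-empty set of linear orders on $X$, written as strings with the best alternative first. We write $x\succ y$ when the order under discussion ranks $x$ above $y$. The restriction of $D$ to $S\subseteq X$ is $D(S)$, and
$$\Delta_k(D)=\min_{|S|=k}|D(S)|.$$
The domain is *$(k,s)$-abundant* if $\Delta_k(D)\ge s$. It is *copious* if it has two orders on every pair and at least four on every triple.

A domain is a *Condorcet domain* if in every triple some alternative is never top, never middle or never bottom (Sen, 1966). It is *maximal* if no larger domain on $X$ is a Condorcet domain. It is *peak-pit* if every triple satisfies a never-top or a never-bottom condition.

Suppose that $D$ is copious and peak-pit. Each triple then satisfies exactly one never condition. We write $\mathrm{Nt}(x;yz)$ if $x$ is never top in $\{x,y,z\}$ and $\mathrm{Nb}(x;yz)$ if $x$ is never bottom. In both cases $x$ is the *subject* of the triple.

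An order on a subset of $X$ is *allowed* if it satisfies the never conditions of all its triples. Every allowed order on at most three alternatives occurs in $D$. The allowed orders on $X$ form the unique maximal Condorcet domain containing $D$. Reversing all orders exchanges Nt and Nb, and we call this symmetry *duality*.

We write $x\mid yz$ if both $xyz$ and $xzy$ are allowed, and $yz\mid x$ if both $yzx$ and $zyx$ are allowed. Inspection of the four orders gives
$$x\mid yz\iff \mathrm{Nb}(x;yz),\ \mathrm{Nt}(y;xz)\text{ or }\mathrm{Nt}(z;xy),$$
$$yz\mid x\iff \mathrm{Nt}(x;yz),\ \mathrm{Nb}(y;xz)\text{ or }\mathrm{Nb}(z;xy).$$
Exactly one of the two relations holds. A pair $ab$ thus divides the other alternatives into
$$U(ab)=\{x: x\mid ab\}\quad\text{and}\quad L(ab)=\{x: ab\mid x\}.$$
We write $ab\mid cd$, and call this a *square*, if $abcd$, $bacd$, $abdc$ and $badc$ are all allowed. Equivalently, $a,b\in U(cd)$ and $c,d\in L(ab)$.

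Two pairs are *independent* if all four ways of orienting them occur in $D$. Two pairs from the same triple show exactly three of the four orientations, so independent pairs are disjoint.

Let $V_{xy}$ be the set of orders in $D$ with $x\succ y$. A maximal Condorcet domain contains the *median*, that is the majority order, of any three of its orders (see Puppe and Slinko, 2019). This gives the *Helly property*: if some sets $V_{xy}$ intersect pairwise, then they have a common order. To prove it for three or more sets, omit each of the first three in turn, use induction, and take the median of the three resulting orders.

## 3 Local structure of peak-pit domains

In the lemmas of this section $D$ is a maximal copious peak-pit domain. The first three are forms of standard facts about median graphs. We include the short proofs.

**Lemma 1.** *Let $C$ be $D$ or one of the sets $V_{cd}$, and suppose that $C$ contains both orientations of the pair $ab$. Then some order in $C$ ranks $U(ab)$ above $a,b$ and $L(ab)$ below them. Exchanging $a$ and $b$ in this order gives another order of $D$.*

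*Proof.* Choose $v,w\in C$ which disagree on $ab$ and on as few pairs as possible. Suppose that they also disagree on a pair $xa$. Since $ab$ and $xa$ show three orientations, some $z\in D$ agrees with $v$ on one of these pairs and with $w$ on the other. The median of $v,w,z$ lies in $C$, and it can replace $v$ or $w$ to give fewer disagreements. This is a contradiction.

So $v$ and $w$ agree on all pairs $xa$, and likewise on all pairs $xb$. Each $x$ is therefore above $a,b$ in both orders or below $a,b$ in both. In the first case $x\mid ab$, and in the second $ab\mid x$. The exchanged order is allowed, so it belongs to $D$. ∎

**Lemma 2.** *If $ab$ and $cd$ are independent, then $ab\mid cd$ or $cd\mid ab$.*

*Proof.* Apply Lemma 1 with $C=V_{cd}$ and with $C=V_{dc}$. Both orders rank $U(ab)$ above $L(ab)$, so $c$ and $d$ lie in the same one of these sets. If they lie in $L(ab)$, the two orders show that $a,b\in U(cd)$. The other case is dual. ∎

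For $T\subseteq X$, let $c(T)$ be the number of ways to partition $T$ into pairwise independent pairs. Thus $c(\emptyset)=1$, and $c(T)$ depends only on $D(T)$. The next formula is a case of the vertex count of Dress et al. (1997).

**Lemma 3.** $|D|=\sum_{T\subseteq X}c(T)$.

*Proof.* Fix $v_0\in D$. For a pair $e$, let $H_e$ be the set of orders which disagree with $v_0$ on $e$. By Lemma 1 these sets are non-empty and distinct. Two pairs $e,f$ are independent exactly when $H_e$ and $H_f$ intersect and neither contains the other.

For $v\in D$, let $K(v)$ consist of the pairs $e$ for which $H_e$ is minimal among the sets $H_f$ containing $v$. These pairs are pairwise independent, and they determine $v$.

Conversely, let $K$ be a set of pairwise independent pairs. Take the sets $H_e$ for $e\in K$, together with the complement of every $H_f$ which contains none of them. These sets intersect pairwise, so they have a common order $v$, and $K(v)=K$. Hence $|D|$ counts the sets of pairwise independent pairs. ∎

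We call four alternatives a *Fishburn quadruple* if their never conditions allow nine orders. The nine orders then form Fishburn's alternating domain on four alternatives.

**Lemma 4.** *Suppose that $\mathrm{Nb}(u;ab)$ and $\mathrm{Nt}(l;ab)$. Then $ua\mid bl$ and $ub\mid al$. Exactly one further order on $\{u,a,b,l\}$ is allowed, and it is $alub$ or $blua$. In particular this is a Fishburn quadruple.*

*Proof.* Consider the triple $\{u,a,l\}$. An order of $D$ with $a\succ u\succ b$ has $a\succ l$, so $a$ can be top in this triple. An order with $b\succ l\succ a$ has $u\succ a$, so $a$ can be bottom. By Lemma 1, $ual$ is allowed. The never condition must therefore be $\mathrm{Nb}(u;al)$ or $\mathrm{Nt}(l;ua)$. In both cases $u\mid al$ and $ua\mid l$. The same holds with $b$ in place of $a$, which gives both squares.

An allowed order with $u\succ l$ has $u$ among its first two places and $l$ among its last two, so it belongs to one of the squares. An allowed order with $l\succ u$ is $alub$ or $blua$. At least one of these occurs. Both cannot be allowed, since $alu$, $lua$ and $ual$ satisfy no common never condition. ∎

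### 3.1 Hinges

**Definition 1.** A pair $ab$ is a *hinge* if every other alternative $x$ is the subject of $\{a,b,x\}$.

For a hinge we have $\mathrm{Nb}(u;ab)$ for all $u\in U(ab)$ and $\mathrm{Nt}(l;ab)$ for all $l\in L(ab)$. The two possible bottom alternatives of an Arrow's single-peaked domain, used by Slinko (2019), are an example. So are the two ends of the axis in Fishburn's domains.

**Lemma 5.** *If $n\ge2$, then $D$ has a hinge.*

*Proof.* Call a pair *good* if neither of its members is never top in a triple containing both. Two alternatives which can each be ranked first in $X$ form a good pair, so good pairs exist. Put $P(ab)=\{u:\mathrm{Nb}(u;ab)\}$, and choose a good pair $ab$ with $|P(ab)|$ maximum.

Suppose that $ab$ is not a hinge. After possibly exchanging $a$ and $b$, some $c$ satisfies $\mathrm{Nb}(a;bc)$. Choose such a $c$ with $|V_{cb}|$ maximum.

Let $u\in P(ab)$. In any order of $D$, $b\succ u$ implies $u\succ a$, which then implies $a\succ c$. Hence $\mathrm{Nb}(u;bc)$, and so
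$$P(bc)\supseteq P(ab)\cup\{a\}.$$
By the choice of $ab$, the pair $bc$ is not good. So some $x$ satisfies $\mathrm{Nt}(b;xc)$ or $\mathrm{Nt}(c;xb)$, and $x\notin P(ab)\cup\{a\}$.

Since $ab$ is good, $x\in L(ab)$. Also $c\in L(ab)$, so Lemma 1 gives an order with $b$ above both $x$ and $c$. Hence the condition is $\mathrm{Nt}(c;xb)$.

Take an order of $D$ with $c\succ a\succ b$. It has $x\succ c$, so $xab$ is allowed. Together with $ab\mid x$ this forces $\mathrm{Nb}(a;bx)$. But $\mathrm{Nt}(c;xb)$ implies $V_{cb}\subsetneq V_{xb}$, contrary to the choice of $c$. ∎

**Theorem 1.** *A copious peak-pit domain on $n$ alternatives with no Fishburn quadruple has at most $2^{n-1}$ orders.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. We may enlarge the domain to a maximal domain $D$, since this preserves the never conditions. Let $ab$ be a hinge. By Lemma 4 one of $U(ab)$ and $L(ab)$ is empty, and by duality we may assume that $L(ab)$ is. Then only $a$ and $b$ can be ranked last, so
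$$|D|\le |D(X\setminus\{a\})|+|D(X\setminus\{b\})|\le 2^{n-1}.\qquad∎$$

## 4 Maximality of restrictions

A restriction of a maximal domain need not be maximal. Karpov et al. (2024) even found *discordant* domains, for which no restriction to $n-1$ alternatives is maximal. In a copious peak-pit domain such losses can occur only in the presence of the following configuration.

**Definition 2.** A quadruple is *conflicted* if its alternatives can be named so that $\mathrm{Nt}(q;xy)$ and $\mathrm{Nb}(q;xz)$.

**Lemma 6.** *A $(4,8)$-abundant maximal copious peak-pit domain has no conflicted quadruple.*

*Proof.* Encode the orders on a quadruple as binary vectors indexed by its six pairs. Since $8>1+6$, the Sauer–Shelah lemma (Sauer, 1972) gives two coordinates on which all four patterns occur. These two pairs are independent, so by Lemma 2 they form a square $ab\mid cd$. In no triple of the quadruple is $a$ or $b$ never top, and in none is $c$ or $d$ never bottom. So no alternative can play the role of $q$. ∎

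**Theorem 2.** *Let $D$ be a maximal copious peak-pit domain with no conflicted quadruple. Then every allowed order on a subset of $X$ extends to an order of $D$. Hence every restriction of $D$ is maximal, and the two pairs of every square are independent.*

*Proof.* Let $v$ be an allowed order on $S$, and let $x\notin S$. It suffices to insert $x$ so that the result is allowed.

For $y\in S$, say that $y$ *must precede* $x$ if there is a witness $z\in S$ such that either

- $\mathrm{Nt}(x;yz)$ and $y\succ z$ in $v$, or
- $\mathrm{Nb}(y;xz)$ and $z\succ y$ in $v$.

Say that $y$ *must follow* $x$ if there is a witness $z\in S$ such that either

- $\mathrm{Nb}(x;yz)$ and $z\succ y$ in $v$, or
- $\mathrm{Nt}(y;xz)$ and $y\succ z$ in $v$.

A position for $x$ is allowed exactly when it meets all these requirements. If there is no such position, then some $p$ must precede $x$ and some $q$ must follow $x$, where $q=p$ or $q\succ p$ in $v$. Let $z$ be a witness for $p$ and $z'$ a witness for $q$.

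Suppose first that $q=p$. Since $D$ is copious, some order of $D$ agrees with $v$ on $\{p,z,z'\}$. This order ranks $p$ both above and below $x$, which is impossible.

Now suppose that $q\succ p$ in $v$. An order of $D$ agreeing with $v$ on $\{q,p,z\}$ has $q\succ p\succ x$. One agreeing with $v$ on $\{q,p,z'\}$ has $x\succ q\succ p$. So the condition on $\{x,q,p\}$ is $\mathrm{Nb}(q;xp)$ or $\mathrm{Nt}(p;xq)$. By duality we may assume $\mathrm{Nb}(q;xp)$.

Then $z'\neq p$, and $\mathrm{Nt}(q;xz')$ would give a conflicted quadruple. Hence $\mathrm{Nb}(x;qz')$, and $z'\succ q$ in $v$. In any order of $D$, $z'\succ x$ implies $x\succ q$, which implies $q\succ p$. Thus $\mathrm{Nb}(x;pz')$. Since $z'\succ p$ in $v$, it follows that $p$ must follow $x$. We are back in the first case, which was impossible. ∎

## 5 Upward inheritance for peak-pit domains

Let $\varphi(S)$ denote the number of Fishburn quadruples contained in $S$.

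**Theorem 3.** *Let $D$ be a maximal copious peak-pit domain on $n\ge4$ alternatives. The following are equivalent.*

1. *$D$ is $(4,8)$-abundant.*
2. *$D$ has no conflicted quadruple.*
3. *$\Delta_{k+1}(D)\ge2\Delta_k(D)$ for $1\le k<n$.*
4. *$D$ is $(k,2^{k-1})$-abundant for every $k\le n$.*

*If these hold, then for every non-empty $S\subseteq X$ the restriction $D(S)$ is maximal and*
$$|D(S)|\ge 2^{|S|-1}+\varphi(S).$$
*Moreover, $|D(S)|=2^{|S|-1}$ if and only if $\varphi(S)=0$.*

The proof shows that a hinge can be added to any set of pairwise independent pairs, after some of the pairs have been rematched. In the next three statements $D$ is a maximal copious peak-pit domain with no conflicted quadruple, and $ab$ is a hinge. We write $U=U(ab)$ and $L=L(ab)$.

**Lemma 7.**

1. *Every pair inside $U$ or inside $L$ is independent of $ab$.*
2. *For distinct $u,u'\in U\cup\{b\}$ and any $l\in L\cup\{a\}$ we have $uu'\mid l$. For any $u\in U\cup\{b\}$ and distinct $l,l'\in L\cup\{a\}$ we have $u\mid ll'$.*

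*Proof.* Let $l,l'\in L$, and consider the triple $\{a,l,l'\}$. By Lemma 1, $a$ can be top in it. The condition $\mathrm{Nb}(l;al')$ would conflict with $\mathrm{Nt}(l;ab)$, and similarly for $l'$. Each of the three remaining conditions gives $a\mid ll'$. In the same way $b\mid ll'$, so $ab\mid ll'$. Dually, $uu'\mid ab$ for $u,u'\in U$. Point 1 now follows from Theorem 2.

For point 2, let $u,u'\in U$. Lemma 1 with $C=V_{uu'}$ and $C=V_{u'u}$ gives $uu'\mid l$ for every $l\in L\cup\{a\}$. Also $ub\mid a$ since $ab$ is a hinge, and $ub\mid l$ for $l\in L$ by Lemma 4. The second assertion is dual. ∎

**Lemma 8.** *Any set of pairwise independent pairs can be listed as $e_1,\dots,e_p$ so that $e_i\mid e_j$ for $i<j$. The concatenation $e_1\cdots e_p$, with any orientation of each pair, extends to an order of $D$.*

*Proof.* By Lemma 2 any two of the pairs form a square, and they do so in only one direction. Suppose that $e\mid f$ and $f\mid g$. Apply Lemma 1 to $f$, once for each orientation of $e$. Both resulting orders rank $e$ above $f$ and $f$ above $g$. So $e\mid x$ for both $x\in g$, which excludes $g\mid e$. The relation is therefore transitive.

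The same orders show that a triple with one member from each of $e,f,g$ is allowed in this order. A triple meeting only two of the pairs lies in a square. So the concatenation is allowed, and Theorem 2 applies. ∎

**Proposition 1.** *For every $T\subseteq X\setminus\{a,b\}$ we have $c(T\cup\{a,b\})\ge c(T)$.*

*Proof.* Let $M$ partition $T$ into pairwise independent pairs. We construct such a partition $M'$ of $T\cup\{a,b\}$ from which $M$ can be recovered. Call a pair *pure* if it lies inside $U$ or inside $L$. If all pairs of $M$ are pure, put $M'=M\cup\{ab\}$. This is valid by Lemma 7.

Otherwise let $u_1l_1,\dots,u_tl_t$ be the remaining pairs of $M$, where $u_i\in U$ and $l_i\in L$, listed in the order given by Lemma 8. By Lemma 4 we may name the hinge so that $al_1u_1b$ is the only allowed order on these four alternatives with $l_1\succ u_1$.

By Lemma 8, for every choice of orientations of the pure pairs of $M$ there is an order of $D$ with those orientations in which
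$$a\succ l_1\succ u_1\succ l_2\succ u_2\succ\cdots\succ l_t\succ u_t\succ b. \tag{1}$$
Here $a\succ l_1$ follows from our naming, and $u_t\succ b$ then follows from $\mathrm{Nb}(u_t;ab)$.

Put $l_0=a$ and $u_{t+1}=b$, and define
$$f_i=\{l_i,u_{i+1}\},\qquad 0\le i\le t.$$
Let $M'$ consist of $f_0,\dots,f_t$ and the pure pairs of $M$.

*Each $f_i$ is independent of each pure pair $g\in M$.* By (1), $l_i\succ u_{i+1}$ occurs with both orientations of $g$. Since $g$ is independent of $ab$, Lemma 1 gives, for each orientation of $g$, an order with $U$ above $a,b$ and $L$ below them. Such an order has $u_{i+1}\succ l_i$.

*We have $f_i\mid f_j$ for $i<j$.* Write $l=l_i$, $u=u_{i+1}$, $l'=l_j$ and $u'=u_{j+1}$. Lemma 7 gives $uu'\mid l$, and (1) shows that $luu'$ is allowed. Together these force $\mathrm{Nb}(u;lu')$. Similarly $u'\mid ll'$, and $ll'u'$ is allowed, which forces $\mathrm{Nt}(l';lu')$. Lemma 4, applied to the pair $lu'$, now gives $ul\mid u'l'$. By Theorem 2, $f_i$ and $f_j$ are independent.

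*We can recover $M$ from $M'$.* This is clear if $ab\in M'$. Otherwise the member of the hinge which is paired into $U$ is the one we named $a$. The pairs of $M'$ which are not pure are the $f_i$, and the relations $f_i\mid f_j$ determine their numbering. This determines every $u_i$ and $l_i$. ∎

*Proof of Theorem 3.* Lemma 6 shows that 1 implies 2. Since $\Delta_1(D)=1$, point 3 implies 4, and 4 clearly implies 1.

Assume 2. By Theorem 2 every $D(S)$ is maximal, and it has no conflicted quadruple, so all the preceding results apply to it. Let $|S|\ge2$, and let $ab$ be a hinge of $D(S)$. Lemma 3 and Proposition 1 give
$$|D(S)|-|D(S\setminus\{a\})|-|D(S\setminus\{b\})|=\sum_{T\subseteq S\setminus\{a,b\}}\bigl(c(T\cup\{a,b\})-c(T)\bigr)\ge0.$$
This proves 3.

Applying Proposition 1 to a hinge of $D(T)$, induction gives $c(T)\ge1$ for every $T$ of even size. A Fishburn quadruple $Q$ has $9=1+6+c(Q)$, so $c(Q)=2$. Since $S$ has $2^{|S|-1}$ subsets of even size, Lemma 3 gives $|D(S)|\ge2^{|S|-1}+\varphi(S)$. If $\varphi(S)=0$, then equality follows from Theorem 1. ∎

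The number eight cannot be lowered. There are copious maximal single-crossing domains with $\binom n2+1$ orders (Slinko, Wu and Wu, 2021). They are peak-pit, because the four orders of a never-middle triple are not single-crossing. Their consecutive orders differ on one pair, so $\Delta_k=\binom k2+1$ for all $k$, and in particular $\Delta_4=7$.

No maximal copious peak-pit domain does worse than this. By Lemma 1 each pair can be reversed on its own, so the binary vectors of a restriction to $k$ alternatives span an affine space of dimension $\binom k2$.

### 5.1 Midpoint bipartite domains

A peak-pit domain is *midpoint bipartite* if there are a linear order on $X$ and a set $A\subseteq X$ with the following property. A triple satisfies a never-bottom condition when its midpoint is in $A$, and a never-top condition otherwise. Conjecture 1 of Karpov et al. (2023) states that a maximal domain of this kind has at least $2^{n-1}$ orders. It has also been conjectured that all maximal peak-pit domains are copious (see Karpov et al., 2026). We do not prove this, and take copiousness as a hypothesis.

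**Theorem 4.** *A copious midpoint bipartite maximal peak-pit domain on $n$ alternatives is $(k,2^{k-1})$-abundant for every $k\le n$. In particular it has at least $2^{n-1}$ orders.*

*Proof.* We may assume $n\ge4$. Each of the two inner members of a quadruple is the midpoint of two of its triples. So every quadruple has an even number of never-bottom triples. By Theorem 3 it suffices to show that a conflicted quadruple has an odd number.

Suppose that $\mathrm{Nt}(q;xy)$ and $\mathrm{Nb}(q;xz)$. An order with $z\succ q\succ x$ ranks both $q$ and $x$ below $y,z$. An order with $x\succ q\succ y$ ranks both above $y,z$. Lemma 1, applied to $qx$, gives an order with $y$ above $q,x$ and $z$ below them. Hence each of the triples $\{q,y,z\}$ and $\{x,y,z\}$ has $y$ never bottom or $z$ never top.

If these two triples were of different types, an order with $z\succ y$ would restrict to $xzyq$ or $qzyx$. The first violates $\mathrm{Nb}(q;xz)$ and the second violates $\mathrm{Nt}(q;xy)$. So the two triples have the same type, and the quadruple has one or three never-bottom triples. ∎

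## 6 Inheritance without maximality

We now allow all Condorcet domains. Let $\mu_{k,s}(m)$ be the least size of a $(k,s)$-abundant Condorcet domain on $m\ge k$ alternatives. It is also the largest $t$ such that $(k,s)$-abundance implies $(m,t)$-abundance for all Condorcet domains on at least $m$ alternatives.

For $s\le2$ we have $\mu_{k,s}(m)=s$. For $s>2^{k-1}$ there are no such domains when $m$ is large (Karpov et al., 2024). The next theorem covers all remaining values.

**Theorem 5.** *Fix $k\ge3$ and let $r=\lceil\log_2k\rceil$. As $m\to\infty$:*

1. *$\mu_{k,s}(m)=\Theta(\log\log m)$ for $3\le s\le2^r$;*
2. *$\mu_{k,s}(m)=\Theta(\log m)$ for $2^r<s\le2^{k-1}$.*

Point 1 and the upper bound in point 2 come from known constructions (Spencer, 1972; Girão et al., 2024). The new part is the lower bound in point 2. We use the synchronised binary trees of Girão et al., together with the following lemma, which fails for unrestricted domains. The counting argument in its proof is a known variant of the Sauer–Shelah lemma (Daniely, Schapira and Shahaf, 2015; Charikar and Pabbaraju, 2023).

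**Lemma 9.** *Let a Condorcet domain have $N$ orders, and cut each order into $t$ intervals. Assign to each alternative the vector in $[t]^N$ which records its intervals. Then at most $2^N(1+Nt^3)^2$ different vectors occur.*

*Proof.* Say that $F\subseteq[t]^N$ has a *$d$-grid* if its projection to some $d$ coordinates contains a product of $d$ three-element sets. The set of assigned vectors has no 3-grid. Otherwise the grid points in positions $(1,2,3)$, $(2,3,1)$ and $(3,1,2)$ would give three alternatives with no never condition.

We show by induction on $N$ that a set $F$ with no $d$-grid, where $d\ge1$, has
$$|F|\le2^N(1+Nt^3)^{d-1}.$$
This is clear for $N=0$. Let $F'$ be the projection of $F$ to the first $N-1$ coordinates. For each three-element set $J\subseteq[t]$, let $F_J$ consist of the vectors in $F'$ which extend to $F$ by all three values in $J$. Since $j\le2+\binom j3$ for every $j\ge0$,
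$$|F|\le2|F'|+\sum_J|F_J|.$$
The set $F'$ has no $d$-grid. If $d=1$, then every $F_J$ is empty and we are done. Otherwise no $F_J$ has a $(d-1)$-grid. With $y=1+(N-1)t^3$ we then get
$$|F|\le2^Ny^{d-1}+2^{N-1}t^3y^{d-2}\le2^N(y+t^3)^{d-1}.\qquad∎$$

*Proof of Theorem 5.* **Upper bounds.** Place the alternatives on leaves of a complete binary tree of depth $\lceil\log_2m\rceil$. Choosing at each inner node which subtree comes first gives an order. Together these orders form a Condorcet domain, since every triple satisfies a never-middle condition. Any $k$ leaves branch at $k-1$ nodes, and these nodes lie on at least $r$ levels.

For fixed $j$ there are $O(\log p)$ binary vectors of length $p$ which show all patterns on every $j$ coordinates (Kleitman and Spencer, 1973). Using one coordinate for each level and $j=r$, we get a $(k,2^r)$-abundant subdomain of size $O(\log\log m)$. Using one coordinate for each node and $j=k-1$, we get a $(k,2^{k-1})$-abundant subdomain of size $O(\log m)$.

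**Lower bounds.** Let $D$ be a Condorcet domain with $N$ orders on $m$ alternatives. If $m>(k-1)^{2^{N-1}}$, repeated use of the Erdős–Szekeres theorem on monotone subsequences gives $k$ alternatives on which every order agrees with the first order or with its reverse. This proves the lower bound in point 1.

For point 2, put
$$M=2^{rN}+1,\qquad t=2NM^2,\qquad G=2^N(1+Nt^3)^2,\qquad \Lambda=2MG.$$
Then $\Lambda\ge t$ and $\Lambda=2^{O(N)}$. Call two disjoint sets *separated* if each order of $D$ ranks one of them entirely above the other.

We claim that every set $Y$ with $|Y|\ge\Lambda$ contains $M$ pairwise separated sets, each of size at least $|Y|/\Lambda$. Cut each order of $D(Y)$ into $t$ intervals of size at most $2|Y|/t$. By Lemma 9 the resulting vectors divide $Y$ into at most $G$ cells. Choose $M$ members of $Y$ independently and uniformly at random.

- The probability that two choices share an interval in some order is at most $N\binom M2\frac2t<\frac12$.
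- The probability that some choice lies in a cell of size less than $|Y|/\Lambda$ is at most $MG/\Lambda=\frac12$.

So some outcome avoids both events, and its $M$ cells prove the claim.

Define a *0-cube* to be a single alternative, with empty signature. A *$j$-cube* is the union of two separated $(j-1)$-cubes with the same signature $(E_1,\dots,E_{j-1})$. Its signature is $(E_1,\dots,E_j)$, where $E_j$ is the set of orders which rank the first half above the second. The restriction of an order to the cube is determined by which of the sets $E_i$ contain that order. A $j$-cube therefore has $2^j$ alternatives and at most $2^j$ orders.

For $j\le r$, every set of at least $\Lambda^j$ alternatives contains a $j$-cube. Indeed, the claim and induction give $M$ pairwise separated $(j-1)$-cubes. There are at most $2^{(j-1)N}<M$ signatures, so two of these cubes share one.

If $m\ge\Lambda^r$, we thus find $2^r\ge k$ alternatives carrying at most $2^r$ orders. Hence $(k,s)$-abundance with $s>2^r$ requires $m<\Lambda^r=2^{O(N)}$. ∎

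## 7 Conclusion

How much diversity passes from small sets to large ones depends sharply on the type of domain. Table 1 collects the answers for quadruples. Its first row is due to Girão et al. (2024).

**Table 1.** Number of orders guaranteed on every $m$ alternatives by $(4,s)$-abundance.

| Type of domain | $s=3,4$ | $s=5,6,7$ | $s=8$ |
|---|---|---|---|
| Unrestricted | $\Theta(\log\log m)$ | $\Theta(\sqrt{\log m})$ | $\Theta(\sqrt{\log m})$ |
| Condorcet | $\Theta(\log\log m)$ | $\Theta(\log m)$ | $\Theta(\log m)$ |
| Maximal copious peak-pit | $\binom m2+1$ | $\binom m2+1$ | $2^{m-1}$ |

For fixed $k$ and large $n$, the value $2^{k-1}$ is the ceiling found by Karpov et al. (2024). A maximal copious peak-pit domain therefore reaches that ceiling for all $k$ as soon as it does so for $k=4$.

We have not settled the case of maximal domains with never-middle triples, where Theorem 2 has no direct analogue. For an example, take the orders
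$$1523,\ 1532,\ 1235,\ 1325,\ 2135,\ 5123,\ 5132,\ 5312,$$
insert 4 in the last or second-last position of each, and add $53412$. These 17 orders form a maximal, copious, $(4,8)$-abundant Condorcet domain. Its restriction to $\{1,2,3,4\}$ omits $2143$, although this order satisfies all the never conditions there.

**Problem 1.** Is every maximal, copious, $(4,8)$-abundant Condorcet domain $(k,2^{k-1})$-abundant for all $k\le n$?
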